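# A Short Proof of the Computational Separation Between Convolutional and Fully-Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz showed that gradient-descent on a convolutional network efficiently learns any function of $\log n$ consecutive bits, while a fully-connected network has a vanishing initial gradient on one such function. We give short, self-contained proofs of both theorems. For convolutional networks, we count margin violations as in the analysis of the Perceptron, and recover the original bound with its exact constants. No exact representation of the target and no regret theorem are needed. For fully-connected networks, one application of Bessel's inequality treats both layers and slightly improves the bound.

## 1 Introduction

Convolutional networks (CNNs) are built to exploit local structure, and fully-connected networks (FCNs) are not. Malach & Shalev-Shwartz (2021), henceforth MS, turned this difference into a computational separation using **$k$-patterns**, the functions of $k$ consecutive bits out of $n$. Their analysis has several stages, which leads to the following question:

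<p align="center"><i>How much of this analysis does the separation need?</i></p>

Consider first the positive result. MS construct a readout layer that computes the target exactly, and estimate its norm. They then bound the movement of the filters, and the effect of this movement on the loss of a fixed readout. Finally, they invoke a regret theorem for online convex optimization.

We show that it is enough to follow one number, *the norm of the trained readout layer*. Let every filter vote for the label of the pattern it detects at initialization. Each margin violation moves the readout in the direction of this vote, which bounds the norm from below. Expanding a square bounds the same norm from above, and for the hinge-loss the cumulative loss appears in this expansion. Comparing the two bounds proves the theorem. From MS we keep two elementary observations: every pattern is detected by many filters, and the filters move little. The exact representation, the loss-perturbation lemma and the regret theorem are no longer needed.

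For the negative result, MS treat each coordinate of the gradient separately. They construct a family of permutations fixing that coordinate, distinguish two cases, and repeat the argument for the second layer. We work with *the norm of a neuron's whole gradient*, which does not change when coordinates are reordered. This removes the families, the cases and the repetition.

### 1.1 Related Work

Both theorems are due to MS, whose positive result follows the scheme of Daniely (2017) and Daniely & Malach (2020). The work of Cao et al. (2021) adapts the two theorems to attention layers, and Cagnetta et al. (2023) give an informal account of the separation. The work of Li et al. (2021) separates CNNs from FCNs in sample complexity, on different problems. We know of no earlier simplification of the proof of MS that keeps its bounds with both layers trained.

Bounding the norm of the weights from both sides is the classical Perceptron argument (Block, 1962; Novikoff, 1962), and the same expansion of a square underlies regret bounds for gradient-descent. The work of Brutzkus et al. (2018) applies this argument to two-layer networks with a fixed readout, on linearly separable data. The work of Ji & Telgarsky (2020) uses a margin direction that is defined neuron by neuron at initialization and survives training. Our vote is a direction of this kind.

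Using orthogonality of parities to prove hardness goes back to Blum et al. (1994), and was applied to gradients by Shalev-Shwartz et al. (2017). MS combine it with permutation symmetry. The work of Abbe & Boix-Adserà (2022) develops this combination for general symmetry groups and noisy gradient-descent, and their Lemma 3.5 contains a scalar form of the averaging in Section 4. That section is a shorter execution of this known idea.

## 2 Definitions and Notations

Inputs lie in $\{\pm1\}^n$ and labels in $\{\pm1\}$. For a target $f$ and a distribution $\mathcal D$, the hinge-loss of a predictor $h$ is
$$L(h)=\mathbb E_{x\sim\mathcal D}\max\{1-f(x)h(x),0\}.$$
We write $x_{(j)}=(x_j,\dots,x_{j+k-1})$ for the $j$-th window of $x$. All we use about the number of windows is that it is at most $n$. Norms of vectors and arrays are Euclidean.

**Definition 1.** A **convolutional network** with $q$ filters $w_1,\dots,w_q\in\mathbb R^k$ and readout $u=(u_{ij})$ is
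$$h(x)=\langle u,\phi(x)\rangle,\qquad \phi(x)_{ij}=\sigma\big(\langle w_i,x_{(j)}\rangle+b_i\big).$$

**Definition 2.** A **fully-connected network** with $q$ neurons $w_1,\dots,w_q\in\mathbb R^n$ and readout $u\in\mathbb R^q$ is
$$h(x)=\sum_{i=1}^q u_i\,\sigma\big(\langle w_i,x\rangle+b_i\big).$$

**Definition 3.** A **$k$-pattern** is a function $f(x)=g(x_{(j^*)})$, where $j^*$ is one of the windows and $g:\{\pm1\}^k\to\{\pm1\}$.

Let $W$ be the matrix with rows $w_i$. Gradient-descent (GD) updates $(u,W)\leftarrow(u,W)-\eta\nabla L$. As in MS, the biases stay fixed, and the derivative of the hinge at its kink is taken from the sloped side. Throughout, $\sigma$ is $1$-Lipschitz and $|\sigma|\le c$. At a kink of $\sigma$, the derivative $\sigma'$ is given any fixed value in $[-1,1]$.

The positive result also requires $\sigma$ to agree with the ReLU on the initial pre-activations:
$$\sigma(1/k)=1/k,\qquad \sigma\big((1-2d)/k\big)=0\quad\text{for } d=1,\dots,k. \tag{1}$$
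An example is the ReLU clipped at $c\ge1$. MS leave (1) out of their statement, but use exactly this identity in the proof of their initialization lemma. Some such condition is necessary, since for $\sigma\equiv0$ the loss is always $1$.

## 3 CNNs Learn $(\log n)$-Patterns

In this section we prove the convergence theorem of MS. We denote by $h_t$ and $\phi_t$ the network and its features after $t$ steps.

**Theorem 1.** *Let $\sigma$ satisfy (1). Draw $W^{(0)}$ uniformly from $\{\pm1/k\}^{q\times k}$, and set $b_i=1/k-1$ and $u^{(0)}=0$. Let $f$ be any $k$-pattern and $\mathcal D$ any distribution. Let $\delta>0$, $T\ge1$ and $q>2^{k+3}\log(2^k/\delta)$. Then, with probability at least $1-\delta$, GD with $\eta=\frac{\sqrt n}{\sqrt q\,T}$ satisfies*
$$\frac1T\sum_{t=1}^T L(h_t)\le\frac{2cn^2k^22^k}{q}+\frac{2(2^kk)^2}{\sqrt{qn}}+\frac{c^2n^{1.5}\sqrt q}{T}.$$

We first record the consequence for patterns of logarithmic length.

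**Corollary 2.** *For $k=O(\log n)$, a width $q$ and a number of steps $T$ polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$ suffice for some iterate to have loss at most $\epsilon$, with probability at least $1-\delta$.*

*Proof.* Here $2^k$ is polynomial in $n$. Each term in Theorem 1 is at most $\epsilon/3$ once
$$q>\max\Big\{2^{k+3}\log\frac{2^k}{\delta},\ \frac{6cn^2k^22^k}{\epsilon},\ \frac{36(2^kk)^4}{n\epsilon^2}\Big\},\qquad T\ge\frac{3c^2n^{1.5}\sqrt q}{\epsilon}.\qquad\square$$

To prove the theorem, let $a_t(x)=\mathbf 1\{f(x)h_t(x)\le1\}$ indicate a margin violation at step $t$. With all expectations over $x\sim\mathcal D$, the updates are
$$u^{(t+1)}=u^{(t)}+\eta v_t,\qquad v_t=\mathbb E[a_tf\phi_t], \tag{2}$$
$$w_i^{(t+1)}=w_i^{(t)}+\eta\,\mathbb E\Big[a_tf\sum_j u^{(t)}_{ij}\,\sigma'\big(\langle w_i^{(t)},x_{(j)}\rangle+b_i\big)\,x_{(j)}\Big]. \tag{3}$$

Let $z_i=kw_i^{(0)}\in\{\pm1\}^k$ be the initial pattern of filter $i$. The **vote** of an array $v=(v_{ij})$ is the signed average
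$$V(v)=\frac1q\sum_{i=1}^q g(z_i)\,v_{ij^*}.$$
It is linear, and $|V(v)|$ is at most both $\max_{i,j}|v_{ij}|$ and $\|v\|/\sqrt q$. Our only lemma bounds the margin of the vote throughout training.

**Lemma 3.** *Let $\gamma=\frac1{2^{k+1}k}$ and $\rho=\frac{ckn^2}{2q}$. In the setting of Theorem 1, with probability at least $1-\delta$,*
$$f(x)\,V(\phi_t(x))\ge\gamma-\rho\qquad\text{for all } x \text{ and all } 0\le t\le T.$$

*Proof.* If $x_{(j^*)}$ differs from $z_i$ in $d$ places, the initial pre-activation of filter $i$ on this window is $(1-2d)/k$. By (1), only the filters with $z_i=x_{(j^*)}$ contribute to the vote, and they all have $g(z_i)=f(x)$. Hence
$$f(x)V(\phi_0(x))=\frac{N(x_{(j^*)})}{kq},\qquad\text{where } N(z)=|\{i:z_i=z\}|.$$
Each $N(z)$ is binomial with mean $\mu=q2^{-k}$. The usual Chernoff estimate gives
$$\Pr[N(z)\le\mu/2]\le2^{\mu/2}\,\mathbb E_{W^{(0)}}2^{-N(z)}=2^{\mu/2}(1-2^{-k-1})^q\le(2/e)^{\mu/2}\le e^{-\mu/8}<\delta2^{-k}.$$
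So, with probability at least $1-\delta$, all $2^k$ counts exceed $\mu/2$. In that case $f(x)V(\phi_0(x))\ge\gamma$ for every $x$.

By (2), $|u_{ij}^{(t)}|\le c\eta t$, so the update (3) moves each entry of $W$ by at most $cn\eta^2t$. Over the steps $t=0,\dots,T-1$, these movements add up to at most $cn\eta^2T^2/2=\rho/k$. Therefore every pre-activation, every feature, and the vote all stay within $\rho$ of their initial values. $\square$

*Proof of Theorem 1.* Assume the conclusion of Lemma 3, and run one extra step for the sake of the analysis. All sums below are over $t=0,\dots,T$. Denote
$$R=\|u^{(T+1)}\|,\qquad M=\sum_t\mathbb E[a_t],$$
and note that $M\le T+1\le2T$.

We first bound $R$ from below. Applying $V$ to $u^{(T+1)}=\eta\sum_tv_t$ gives
$$\frac R{\sqrt q}\ \ge\ \eta\sum_t\mathbb E\big[a_tf\,V(\phi_t)\big]\ \ge\ \eta(\gamma-\rho)M\ \ge\ \eta\gamma M-2\eta\rho T. \tag{4}$$

Next we bound $R$ from above. Since $L(h_t)=\mathbb E[a_t(1-fh_t)]$, we have $\langle u^{(t)},v_t\rangle=\mathbb E[a_t]-L(h_t)$. Also, $\|v_t\|^2\le c^2nq$. Expanding the square in (2) and summing gives
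$$R^2=\sum_t\Big(2\eta\langle u^{(t)},v_t\rangle+\eta^2\|v_t\|^2\Big)\le2\eta\Big(M-\sum_tL(h_t)\Big)+2T\eta^2c^2nq. \tag{5}$$

Now solve (5) for the cumulative loss, and bound $M$ using (4):
$$\sum_tL(h_t)\le\frac{2\rho T}{\gamma}+\frac1\eta\Big(\frac R{\gamma\sqrt q}-\frac{R^2}2\Big)+T\eta c^2nq.$$
For every $R$, the bracket is at most $1/(2\gamma^2q)$. Dropping $L(h_0)\ge0$ and dividing by $T$, we obtain
$$\frac1T\sum_{t=1}^TL(h_t)\le\frac{2\rho}\gamma+\frac1{2\gamma^2q\eta T}+\eta c^2nq=\frac{2cn^2k^22^k}{q}+\frac{2(2^kk)^2}{\sqrt{qn}}+\frac{c^2n^{1.5}\sqrt q}{T}.\qquad\square$$

**Remark 4.** The proof allows a different distribution at every step. In particular, step $t$ may use a single fresh example $x_t\sim\mathcal D$, and the bound then holds for the average of the losses of $h_t$ on $x_t$. Since $x_t$ is independent of $h_t$, the same bound holds for the average population loss, in expectation over the examples. So learning from polynomially many examples needs no VC-dimension estimate.

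### 3.1 Locally-Connected Networks

A locally-connected network has a separate filter $w_{ij}$ for every window $j$. MS observe that their result extends to this architecture, and so does the proof above. Initialize the filters of each window as in Theorem 1, and define the vote using $z_i=kw^{(0)}_{ij^*}$. The sum over $j$ in (3) now has a single term, so $\rho$ can be replaced by $\rho/n$. Theorem 1 follows with its first term divided by $n$.

## 4 Hardness of $(\log n)$-Patterns for FCNs

We now turn to the second half of the separation. For $J\subseteq[n]$, denote $\chi_J(x)=\prod_{j\in J}x_j$. Let $\mathcal D$ be uniform, and let the target be the $k$-pattern $f=\chi_I$, where $I$ consists of $k$ consecutive indices.

**Theorem 5.** *Initialize a fully-connected network by drawing each $w_i$ from a permutation-invariant distribution $\mathcal W$ over $\mathbb R^n$. Choose $u$, possibly depending on $W$, so that $|u_i|\le1$ for all $i$ and $|h(x)|\le1$ for all $x$. Then, at initialization,*
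$$\mathbb E\|\nabla_WL\|^2\le qn\binom nk^{-1},\qquad \mathbb E\|\nabla_uL\|^2\le c^2q\binom nk^{-1}.$$

The second bound is that of MS. Since $\binom nk=\binom{n-1}k+\binom{n-1}{k-1}$, the first implies their bound
$$\mathbb E\|\nabla_WL\|^2\le qn\cdot\min\Big\{\tbinom{n-1}{k}^{-1},\tbinom{n-1}{k-1}^{-1}\Big\}.$$
This also closes a small gap. Their argument bounds each coordinate by one of the two reciprocals, according to whether the coordinate lies in $I$, and this need not be the smaller one.

MS conclude informally that GD is stuck at its starting point. Like their theorem, Theorem 5 concerns only the initial gradient, and we make the conclusion precise for gradients of finite precision.

**Corollary 6.** *In the setting of Theorem 5, suppose that GD rounds gradient entries of magnitude below $\tau$ to zero. If $k=\Theta(\log n)$, and $q$ and $1/\tau$ are polynomial in $n$, then with probability $1-n^{-\Omega(\log n)}$ every iterate has loss at least $1/2$.*

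*Proof.* We have $\binom nk\ge(n/k)^k=n^{\Omega(\log n)}$. By Theorem 5 and Markov's inequality, the initial gradient has norm below $\min\{\tau,1/(2\sqrt q)\}$ with the stated probability. In that case the weights never change, and
$$L=1-\mathbb E_x[fh]=1+\langle u,\nabla_uL\rangle\ge1-\sqrt q\,\|\nabla_uL\|\ge1/2.\qquad\square$$

The idea behind Theorem 5 is that a random neuron is equally correlated with all $\binom nk$ parities of degree $k$. These are orthonormal, so each receives only a small share of the neuron's norm.

*Proof of Theorem 5.* Fix a neuron $i$. Since $|h|\le1$, every input lies on the sloped side of the hinge, and so
$$\frac{\partial L}{\partial u_i}=-\mathbb E_x\big[\chi_I(x)\,\sigma(\langle w_i,x\rangle+b_i)\big],\qquad \nabla_{w_i}L=-u_i\,\mathbb E_x\big[\chi_I(x)\,\sigma'(\langle w_i,x\rangle+b_i)\,x\big].$$
Let $F(w,x)$ be either the scalar $\sigma(\langle w,x\rangle+b_i)$ or the vector $\sigma'(\langle w,x\rangle+b_i)\,x$, and denote
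$$A(J)=\mathbb E_{w\sim\mathcal W}\big\|\mathbb E_x[\chi_J(x)F(w,x)]\big\|^2.$$
As $|u_i|\le1$, the expected squared norm of the corresponding gradient is at most $A(I)$.

Applying the same permutation to $w$ and $x$ preserves their distributions and their inner product. It therefore at most reorders the coordinates of $F$, which does not affect the norm. A suitable permutation turns $\chi_I$ into any given $\chi_J$ with $|J|=k$, so $A(J)=A(I)$ for all such $J$. Bessel's inequality, applied to each coordinate of $F$, now gives
$$\binom nkA(I)=\sum_{|J|=k}A(J)\le\mathbb E_{w,x}\|F(w,x)\|^2.$$
The right-hand side is at most $c^2$ in the scalar case and at most $n$ in the vector case. Summing over the $q$ neurons proves both bounds. $\square$
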